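# An iterated logarithm in the minimax risk for convolutions of log-concave densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schick and Wefelmeyer showed that, under moment and smoothness conditions, the density $g=f*f$ can be estimated at the root-$n$ rate in $L_1$-norms with a submultiplicative weight $V$. We determine what is possible for log-concave $f$ when the weight is arbitrary, subject only to $\int V^2g\le1$. The root-$n$ rate is then lost by a factor of exact order $\sqrt{\log\log n}$. For the squared supremum of these norms, the minimax risk over all log-concave densities on the line is $(\frac{16}{3}\log\log n+O(1))/n$. For squared Hellinger distance it is $(\frac43\log\log n+O(1))/n$. The factor remains for the worst weight even if the estimator may depend on that weight. It disappears for convolutions of three or more copies of $f$.

## 1. Introduction

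We observe a sample $X_1,\dots,X_n$ from a density $f$ on the real line and want to estimate the density $g=f*f$ of $X_1+X_2$. An *estimator* is a non-negative function $T(x)=T(x;X_1,\dots,X_n)$, jointly measurable in its arguments. A *weight* is a positive measurable function $V$, and $\|h\|_V=\int V|h|$.

Pointwise root-$n$ rates for this problem are due to Frees (1994) and Saavedra and Cao (2000). Limit theorems in $L_p$-spaces were given by Schick and Wefelmeyer (2004) and Giné and Mason (2007). Our starting point is Theorem 5 of Schick and Wefelmeyer (2007). Suppose that $V$ is continuous at zero with $V(0)=1$, is a non-decreasing function of $|x|$, and satisfies $V(x+y)\le V(x)V(y)$. Suppose also that

$$\int(1+|x|)^\alpha V^2(x)\big(f(x)+f^2(x)\big)\,dx<\infty\quad\text{for some }\alpha>1. \tag{1.1}$$

Under a mild smoothness condition on $g$, which allows jumps in $f$, the estimator of Frees is then root-$n$ consistent in the norm $\|\cdot\|_V$.

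How far can the conditions on the weight be relaxed? The $V$-norm controls the error in estimating $E[a(X_1+X_2)]$ for $|a|\le V$. The natural requirement is therefore just the second moment condition $\int V^2g<\infty$. One may hope for an error of order $(\int V^2g/n)^{1/2}$, at least for well-behaved $f$. To treat all weights at once, put

$$D(T,g)=\sup\Big\{\|T-g\|_V:\int V^2g\le1\Big\}.$$

By duality, $D^2(T,g)=\int(T-g)^2/g$, with $0/0=0$. We also consider $H^2(T,g)=\int(\sqrt T-\sqrt g)^2$.

We show that this hope fails even for log-concave densities, which have bounded variation and exponentially decreasing tails, and we find the exact size of the failure. Let $\mathcal L$ be the class of all log-concave densities. Let $\mathcal M$ consist of those that are monotone on their support, such as the uniform and exponential densities. Throughout, $\mathcal F$ is one of these two classes, and

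$$c_{\mathcal L}=4/3,\qquad c_{\mathcal M}=1 .$$

**THEOREM 1.** *As $n\to\infty$,*

$$\inf_T\sup_{f\in\mathcal F}nE[D^2(T,g)]=4c_{\mathcal F}\log\log n+O(1),$$

$$\inf_T\sup_{f\in\mathcal F}nE[H^2(T,g)]=c_{\mathcal F}\log\log n+O(1).$$

*If $\mathcal F=\mathcal L$ and $g$ is replaced by the $m$-fold convolution of $f$, with $m\ge3$ fixed, then for large $n$ both left-hand sides are bounded and bounded away from zero.*

The iterated logarithm is not caused by asking one estimator to serve many weights. It also appears when the weight is announced in advance.

**THEOREM 2.** *With the inner supremum restricted to those $f$ for which $\int V^2g$ is finite,*

$$\sup_V\,\inf_T\,\sup_{f\in\mathcal F}\frac{n\,(E\|T-g\|_V)^2}{\int V^2g}=\frac8\pi\,c_{\mathcal F}\log\log n+O(1).$$

The upper bounds for $g$ in both theorems are attained by one estimator $\hat g$, a trimmed version of the Frees estimator. It uses no knowledge of the weight or of the location, scale or support of $f$.

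The worst weight in Theorem 2 may depend on $n$. For a fixed weight we have the following result. Write

$$Q_\alpha(V,f)=\int\log^\alpha(e+|x|)\,V^2(x)g(x)\,dx .$$

**THEOREM 3.** (1) *Let $\alpha>1$. For all large $n$, all $f\in\mathcal L$ and all weights $V$,*

$$\sqrt n\,E\|\hat g-g\|_V\le C\,Q_\alpha(V,f)^{1/2}.$$

*The constant depends only on $\alpha$ and on bounds for the absolute values of a mode of $f$ and of $\log\max f$.*

(2) *Let $f_0$ be the standard exponential density and $\mathcal N=\{f\in\mathcal M: f_0/2\le f\le2f_0\}$. There is a weight $V$ with $\sup_{f\in\mathcal N}Q_1(V,f)<\infty$ and*

$$\sqrt n\,\inf_T\sup_{f\in\mathcal N}E\|T-g\|_V\to\infty .$$

For submultiplicative $V$, condition (1.1) implies $\int(1+|x|)^\alpha V^2g<\infty$. Thus, for log-concave $f$ and as far as the rate is concerned, part (1) removes all structural conditions on $V$ and replaces the power by a logarithm. Part (2) shows that the exponent of the logarithm cannot be lowered to one. Our lower bounds concern general weights and make no claim about the smaller class of submultiplicative ones.

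Kim and Samworth (2016) showed that the minimax squared Hellinger risk for $f$ itself is of order $n^{-4/5}$ over $\mathcal L$. Convolving a rate-optimal estimator with itself gives the bound $O(n^{-4/5})$ for $g$. We know of no better earlier upper bound over this class, and of no earlier lower bound beyond $1/n$. Together with their result, Theorem 1 shows that the rates for one, two and at least three summands are $n^{-4/5}$, $n^{-1}\log\log n$ and $n^{-1}$.

Schick and Wefelmeyer (2009) found a logarithmic loss in pointwise estimation for sums of squares, where it is caused by a pole. Here the cause lies in the tails. The linear part of the estimator contributes about $4r(x)/n$ to the integrand of $E[D^2]$, where $r=(f^2*f)/g$. The integral of $r$ is the trace of a conditional expectation operator studied by Breiman and Friedman (1985) and Johnson (2020). The eigenvalues in Example 3.2 of the latter paper show that this trace is infinite for the exponential density.

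We prove that, after centering and scaling, every log-concave density satisfies $r(x)+r(-x)\le4/(3x)+O(x^{-3/2})$ as $x\to\infty$, uniformly in $f$. The Laplace density shows that $4/3$ is best possible. Only $|x|=O(\log n)$ matters, and integration gives $\frac43\log\log n$. For the lower bound we show that the shape constraint is of no help on a range of this length.

Section 2 defines the estimator and derives the three theorems, the first as a case of a result for general divergences. Section 3 proves the inequalities for log-concave densities. Section 4 constructs the priors for the lower bounds.

## 2. The main result

Fix $m\ge2$. Let $g_m$ be the $m$-fold convolution of $f$, so that $g_1=f$ and $g_2=g$, and put

$$r_m=(g_{m-1}^2*f)/g_m .$$

We consider the losses $D_\Phi(T,g_m)=\int g_m\Phi(T/g_m)$. Where $g_m=0$, the integrand is zero if $T=0$, and any non-negative convention may be used otherwise.

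**ASSUMPTION 1.** The function $\Phi:[0,\infty)\to[0,\infty)$ is convex and bounded by a multiple of $(t-1)^2$. For some $\kappa>0$ we have $\Phi(t)=\kappa(t-1)^2+O(|t-1|^3)$ as $t\to1$.

The choices $(t-1)^2$ and $(\sqrt t-1)^2$ give $D^2$ and $H^2$, with $\kappa=1$ and $\kappa=1/4$. The choice $t\log t-t+1$ gives the Kullback–Leibler loss $\int(T\log(T/g_m)-T+g_m)$, with $\kappa=1/2$.

Unless stated otherwise, positive constants $c,C$ depend only on $m$ and $\Phi$, and $n$ exceeds such a constant.

We now define the estimator. Let $M=\lceil n^{0.9}\rceil$, $N=n-M$ and $\ell=\lceil n^{0.3}\rceil$. Let $Y_-$ and $Y_+$ be the $\ell$-th smallest and the $\ell$-th largest of $X_{N+1},\dots,X_n$. Set

$$J=[mY_-,mY_+],\qquad b=n^{-3/4}(Y_+-Y_-).$$

With $k_b$ the uniform density on $[-b/2,b/2]$, define

$$\hat g_m(x)=\mathbf 1_J(x)\binom Nm^{-1}\sum_{1\le i_1<\dots<i_m\le N}k_b(x-X_{i_1}-\dots-X_{i_m}),\qquad \hat g=\hat g_2 .$$

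We use upper semicontinuous versions of log-concave densities and call $f$ *normalized* if $f(0)=\max f=1$. When working with $\mathcal M$, we also require that $0$ is an endpoint of the support. The estimator is equivariant and $D_\Phi$ is invariant under changes of location and scale. For upper bounds it therefore suffices to consider normalized $f$. Then $g_m\le1$ and $r_m\le1$.

Let $F$ be the distribution function of $f$. Put $p_-=F(Y_-)$, $p_+=1-F(Y_+)$ and $\eta=n^{-0.1}$. Let $\Omega$ be the event that both $p_-$ and $p_+$ lie in $[n^{-0.6}/2,\,2n^{-0.6}]$.

**LEMMA 1.** *Let $f\in\mathcal L$ be normalized. Then $E[D^2(\hat g_m,g_m)\mathbf 1_{\Omega^c}]\le C/n$. On $\Omega$ we have*

$$J\subset[-C\log n,C\log n],\qquad \tfrac12n^{-3/4}\le b\le Cn^{-3/4}\log n,\qquad\int_{J^c}g_m\le C/n, \tag{2.1}$$

*and, for $x\in J$ and $|t|\le b/2$,*

$$g_m(x)\ge cn^{-0.6m},\qquad |g_m(x-t)/g_m(x)-1|\le\eta . \tag{2.2}$$

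PROOF. Since $f\le1$, we have $Y_+-Y_-\ge1-p_--p_+$. Also $0\le\hat g_m\le1/b$ and $\int\hat g_m\le1$. Lemma 3(3) below gives

$$D^2(\hat g_m,g_m)\le1+\frac{Cn^{3/4}}{(1-p_--p_+)\min(p_-,p_+)^m}.$$

The variables $p_\pm$ have the Beta$(\ell,M+1-\ell)$ distribution, and $1-p_--p_+$ has the Beta$(M+1-2\ell,2\ell)$ distribution. For fixed $j$ and large $n$, their moments of order $-j$ are at most $n^j$. Hence the second moment of the right-hand side grows at most polynomially. Chernoff's bound for binomial variables gives $P(\Omega^c)\le C\exp(-cn^{0.3})$. The first assertion follows from the Cauchy–Schwarz inequality.

The bounds (2.1) follow from $Y_+-Y_-\ge1-p_--p_+$ and parts (1) and (4) of Lemma 3.

Put $\delta=n^{-0.6}/4$. On $\Omega$, both $F(Y_--\delta)$ and $1-F(Y_++\delta)$ are at least $\delta$. By Lemma 3(3), $cn^{-0.6m}\le g_m\le1$ on the $2\delta$-neighborhood of $J$. The concave function $\log g_m$ is therefore Lipschitz with constant $C\delta^{-1}\log n$ on the $\delta$-neighborhood of $J$. Since $b\delta^{-1}\log n=o(\eta)$, we obtain (2.2). □

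Let $E'$ denote conditional expectation given $X_{N+1},\dots,X_n$, and work on $\Omega$. On $J$, the Hoeffding decomposition reads

$$\hat g_m-g_m=\beta+\mathbb K+\mathbb U,$$

where $\beta=g_m*k_b-g_m$,

$$\mathbb K(x)=\frac mN\sum_{j=1}^N\big(g_{m-1}*k_b(x-X_j)-g_m*k_b(x)\big),$$

and $\mathbb U$ collects the degenerate terms of order at least two. The terms $\mathbb K(x)$ and $\mathbb U(x)$ are conditionally centered and uncorrelated. The variance formula for U-statistics gives $E'\mathbb U^2\le CN^{-2}k_b^2*g_m$. Jensen's inequality gives $E'\mathbb K^2\le m^2N^{-1}(r_mg_m)*k_b$. By Lemma 1 and Lemma 3(2), we thus have on $J$

$$|\beta|\le\eta g_m,\qquad\int_J\frac{\beta^2}{g_m}\le b^2,\qquad \frac{E'\mathbb U^2}{g_m}\le Cn^{-5/4},\qquad\frac{nE'\mathbb K^2}{g_m}\le m^2(1+C\eta)\,r_m*k_b . \tag{2.3}$$

Off $J$, the function $(\hat g_m-g_m)^2/g_m$ equals $g_m$. Hence (2.1), (2.3) and $r_m\le1$ show that, for every measurable $w$ with $0\le w\le1$,

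$$n\int w\,\frac{E'(\hat g_m-g_m)^2}{g_m}\le m^2\int_Jw\,(r_m*k_b)+C. \tag{2.4}$$

For $m=2$ and $f\in\mathcal F$, Lemma 5 below and the symmetry of $k_b$ give

$$r_2*k_b(x)\le\frac C{1+|x|},\qquad\int_Jr_2*k_b\le c_{\mathcal F}\log\log n+C. \tag{2.5}$$

**LEMMA 2.** *Let Assumption 1 hold and $f\in\mathcal F$. Then*

$$nE[D_\Phi(\hat g,g)]\le4\kappa c_{\mathcal F}\log\log n+C, \tag{2.6}$$

$$n\int\frac{(E|\hat g-g|)^2}{g}\le\frac8\pi c_{\mathcal F}\log\log n+C. \tag{2.7}$$

PROOF. Both left-hand sides are invariant under changes of location and scale, so we take $f$ normalized. By Lemma 1 and Jensen's inequality, it suffices to prove the bounds on $\Omega$ with $E'$ in place of $E$. Put $A=J\cap\{g\ge n^{-1/8}\}$.

We first show that the complement of $A$ contributes a bounded amount. Let $x_0$ be a mode of $g$. By Lemma 3(1), $|x_0|\le C$ and $g(x_0)\ge c$. On $J\setminus A$ we have $cn^{-1.2}\le g<n^{-1/8}$. If $x_0<x_1<x_2$ and $x_1,x_2\in J\setminus A$, concavity yields

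$$\frac{x_2-x_0}{x_1-x_0}\le\frac{\log g(x_0)-\log g(x_2)}{\log g(x_0)-\log g(x_1)}\le C .$$

The same holds to the left of $x_0$. Thus $\int_{J\setminus A}(1+|x|)^{-1}dx\le C$. Now (2.4) and (2.5) give

$$n\int_{A^c}\frac{E'(\hat g-g)^2}{g}\le C .$$

This bounds the contribution of $A^c$ to both (2.6) and (2.7).

Fix $x\in A$, and let $B$ be the event that $|\hat g-g|>3\eta g$ at $x$. On $B$, either $|\mathbb K|>\eta g$ or $|\hat g-g|\le3|\mathbb U|$. Since $0\le f*k_b\le1$, Hoeffding's inequality bounds the conditional probability that $|\mathbb K|>\eta g$ by $2\exp(-cn^{0.55})$. Using $\hat g\le1/b$ and (2.3), we get

$$E'[(\hat g-g)^2\mathbf 1_B]/g\le Cn^{-5/4}.$$

Off $B$ we have $g\Phi(\hat g/g)\le(\kappa+C\eta)(\hat g-g)^2/g$. Integrating over $A$ and applying (2.4) and (2.5) proves (2.6).

For (2.7) we use the $L_1$ Berry–Esseen theorem; see Chen, Goldstein and Shao (2011). For independent copies $\zeta_j$ of a centered variable $\zeta$ with variance $s^2>0$, it gives

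$$\Big|E\Big|\sum_{j=1}^N\zeta_j\Big|-s\sqrt{2N/\pi}\Big|\le C\,E|\zeta|^3/s^2 .$$

The summands of $N\mathbb K$ are bounded, so $E'|\mathbb K|\le(2E'\mathbb K^2/\pi)^{1/2}+C/n$. Minkowski's inequality and (2.3) yield

$$\Big(\int_A\frac{(E'|\hat g-g|)^2}{g}\Big)^{1/2}\le\Big(\frac2\pi\int_A\frac{E'\mathbb K^2}{g}\Big)^{1/2}+Cn^{-0.6}.$$

Squaring and using (2.3) and (2.5) proves (2.7). □

**THEOREM 4.** *Let Assumption 1 hold. Then*

$$\inf_T\sup_{f\in\mathcal F}nE[D_\Phi(T,g)]=4\kappa c_{\mathcal F}\log\log n+O(1).$$

*For fixed $m\ge3$ and all large $n$,*

$$c\le\inf_T\sup_{f\in\mathcal L}nE[D_\Phi(T,g_m)]\le C.$$

PROOF. For $m=2$ the upper bound is (2.6). For the lower bound, draw $f$ from the prior of Lemma 7 and use the notation of Section 4. For $x\in I_n$ put $\delta=2\xi\sigma/(\sqrt n\,g)$. Then $|T/g-1|\ge\delta$, and (4.1) gives $\delta\le\varepsilon$. Since $\Phi$ is convex with its minimum at one,

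$$ng\,\Phi(T/g)\ge ng\min\{\Phi(1-\delta),\Phi(1+\delta)\}\ge4(\kappa-C\varepsilon)\,\xi^2\sigma^2/g_0 .$$

By Lemma 7, $n$ times the Bayes risk of $T$ is at least $4\kappa(1-C\varepsilon L^2)\Lambda_n$. The lower bound now follows from (4.2).

For $m\ge3$ the upper bound follows from Lemma 1, (2.4) and Lemma 6. For the lower bound, note that Assumption 1 implies $\Phi(t)\ge c(\sqrt t-1)^2$. Consider the normal densities with variance one and means $0$ and $n^{-1/2}$. Their $m$-fold convolutions are at Hellinger distance at least $cn^{-1/2}$. The total variation distance between the two laws of the sample is bounded away from one. Le Cam's two-point inequality gives the assertion. □

Theorem 1 consists of the cases $\Phi(t)=(t-1)^2$ and $\Phi(t)=(\sqrt t-1)^2$.

PROOF OF THEOREM 2. The estimator $\hat g$ vanishes almost surely on $\{g=0\}$. Hence

$$(E\|\hat g-g\|_V)^2\le\int V^2g\int\frac{(E|\hat g-g|)^2}{g},$$

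and (2.7) gives the upper bound.

For the lower bound take $V=\sigma/g_0$ on $I_n$ and $V=1$ elsewhere. Every density drawn from the prior of Lemma 7 satisfies $\int V^2g\le(1+C\varepsilon)\Lambda_n+1$. Averaged over this prior,

$$\sqrt n\,E\|T-g\|_V\ge2\big(\sqrt{2/\pi}-C\varepsilon L\big)\Lambda_n .$$

So for each $T$ there is an $f\in\mathcal F$ for which the ratio in Theorem 2 is at least $(8/\pi)\Lambda_n-C$. Apply (4.2). □

PROOF OF THEOREM 3. Let $w(x)=\log^{-\alpha}(e+|x|)$. Normalizing $f$ changes $w$ by at most a factor that depends only on the quantities named in part (1). For normalized $f$, Lemma 1, (2.4) and (2.5) give

$$n\int w\,\frac{E(\hat g-g)^2}{g}\le C\int\frac{w(x)}{1+|x|}\,dx+C,$$

which is finite for $\alpha>1$. Part (1) follows from the Cauchy–Schwarz inequality.

For part (2), write $z=|x|+20$ and take

$$V(x)=\frac{e^{|x|/2}}{z\log z\,\log\log z}.$$

For $f\in\mathcal N$ we have $g(x)\le4xe^{-x}\mathbf 1(x>0)$. Thus $Q_1(V,f)$ is bounded by a multiple of the finite integral $\int_{20}^\infty dz/(z\log z\,(\log\log z)^2)$. For large $n$, the prior of Lemma 7 for $\mathcal M$ is concentrated on $\mathcal N$. Averaged over it, and by (4.1),

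$$\sqrt n\,E\|T-g\|_V\ge c\int_1^LV\sigma\ge c\int_{21}^{L+20}\frac{dz}{z\log z\,\log\log z}\to\infty .\qquad\square$$

## 3. Inequalities for log-concave densities

We use the standard facts that convolutions, distribution functions and survival functions of log-concave densities are log-concave; see Saumard and Wellner (2014). The first lemma collects elementary consequences.

**LEMMA 3.** *Let $f\in\mathcal L$ be normalized and $m\ge2$. Let $y_-<y_+$ be such that $p_-=F(y_-)$ and $p_+=1-F(y_+)$ are positive.*

(1) *We have $f(y)\le e^{1-|y|}$, $g_m(x)\le me^{1-|x|/m}$ and $\max g_m\ge c$.*

(2) *For all $b>0$ we have $\int|g_m*k_b-g_m|\le b^2$.*

(3) *On $[my_-,my_+]$ we have $g_m\ge c\min(p_-,p_+)^m$.*

(4) *The mass of $g_m$ outside $[my_-,my_+]$ is at most $C(p_-^{1.9}+p_+^{1.9})$.*

PROOF. (1) If $f(y)=e^{-t}$, then $f(sy)\ge e^{-st}$ for $0\le s\le1$. Hence $1\ge|y|\int_0^1e^{-st}ds\ge|y|/(1+t)$, which is the first bound. The second follows because one of $m$ numbers with sum $x$ has absolute value at least $|x|/m$. The second bound and $\int g_m=1$ imply the third.

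(2) The total variation of $f$ is 2. As in Lemma 8 of Schick and Wefelmeyer (2007), the distributional second derivative of $g_m$ is a signed measure, here of total variation at most 4. Thus $\int|g_m(x+t)+g_m(x-t)-2g_m(x)|\,dx\le4t^2$. Integrate against the symmetric density $k_b$.

(3) Let $G$ be the distribution function of $g_m$. The ratio $g_m/G$ is non-increasing, and $g_m/(1-G)$ is non-decreasing. Comparison with a mode gives $g_m\ge(\max g_m)\min(G,1-G)$. Finally, $G(my_-)\ge p_-^m$ and $1-G(my_+)\ge p_+^m$.

(4) With $\lambda=f(y_+)/p_+>0$, log-concavity gives $1-F(z)\le p_+e^{-\lambda(z-y_+)}$ for all $z$. So $\lambda(X_1-y_+)+\log(1/p_+)$ is stochastically dominated by a standard exponential variable. The exponential Markov inequality with parameter $0.95$ yields

$$P(X_1+\dots+X_m>my_+)\le20^mp_+^{0.95m}.$$

The left tail is treated in the same way. □

The constant $4/3$ comes from the next inequality.

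**LEMMA 4.** *Let $e_+(y)=Ae^{-\lambda(y-y_0)}$ and $e_-(y)=Ae^{\mu(y-y_0)}$, with $A,\lambda,\mu>0$. Suppose that $0<h\le\min(e_+,e_-)$, that $h/e_+$ is non-decreasing, and that $h/e_-$ is non-increasing. Then*

$$\int h^2\Big(\frac1{e_+}+\frac1{e_-}\Big)\le\frac43\int h .$$

*Equality holds if $\lambda=\mu$ and $h=\min(e_+,e_-)$.*

PROOF. Put $\nu=\lambda+\mu$, and let $Y$ have density $h/\int h$. Since

$$h(y)\Big(\frac1{e_+(y)}+\frac1{e_-(y)}\Big)\le1+e^{-\nu|y-y_0|},$$

it suffices to show that $E[e^{-\nu|Y-y_0|}]\le1/3$.

The monotonicity assumptions give $h(y+s)\ge e^{-\lambda s}h(y)$ and $h(y-s)\ge e^{-\mu s}h(y)$ for $s\ge0$. By integration,

$$P(Y>z+s)\ge e^{-\lambda s}P(Y>z),\qquad P(Y<z-s)\ge e^{-\mu s}P(Y<z).$$

Given $t>0$, choose $z\in[y_0-t,y_0+t]$ such that $\lambda(y_0+t-z)=\mu(z-y_0+t)$. The common value is $2t\lambda\mu/\nu\le\nu t/2$. Adding the two tail bounds yields $P(|Y-y_0|>t)\ge e^{-\nu t/2}$. Therefore

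$$E[e^{-\nu|Y-y_0|}]=\int_0^\infty\nu e^{-\nu t}P(|Y-y_0|\le t)\,dt\le1-\frac23=\frac13 .$$

In the stated special case, each step is an equality. □

**LEMMA 5.** *There is an absolute constant $C$ such that, for all normalized $f\in\mathcal F$ and all $x$,*

$$r_2(x)+r_2(-x)\le\frac{c_{\mathcal F}}{1+|x|}+\frac C{(1+|x|)^{3/2}} .$$

PROOF. Since $r_2\le1$, we may assume that $x$ is so large that $a=2\log x$ satisfies $2\le a\le x/4$. If $g(x)>0$, let

$$\pi_x(y)=f(y)f(x-y)/g(x).$$

Then $r_2(x)=\int f\pi_x$. The density $\pi_x$ is log-concave and symmetric about $x/2$, so it is at least $\pi_x(y)$ on the interval between $y$ and $x-y$. Hence

$$\pi_x(y)\le1/(x-2a),\qquad|y|\le a. \tag{3.1}$$

With Lemma 3(1), this gives $r_2(x)\le1/(x-2a)+e^{1-a}$. The same bound holds for $r_2(-x)$. This proves the lemma if one of $g(x)$ and $g(-x)$ vanishes, and in particular for $\mathcal F=\mathcal M$.

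Suppose now that both are positive. Then $f(x/2)$ and $f(-x/2)$ are positive, so $a$ and $-a$ are interior points of the support. Let $\log e_+$ and $\log e_-$ be supporting lines of $\log f$ at $a$ and $-a$, with slopes $-\lambda$ and $\mu$. From $f(0)=1$ and $f(\pm a)\le e^{1-a}$ we get $\lambda,\mu\ge(a-1)/a\ge1/2$.

Let $h$ equal $f$ on $[-a,a]$, $e_+$ on $(a,\infty)$ and $e_-$ on $(-\infty,-a)$. Then $\log h$ is concave with slopes in $[-\mu,\mu]\cup[-\lambda,0]$, bounded below by $-\lambda$ and above by $\mu$. Hence $h$ satisfies the assumptions of Lemma 4. Moreover, $\int h\le1+4e^{1-a}$.

For $|y|\le a$ we have $x-y\ge x-a\ge a$, and therefore $f(x-y)\le f(x-a)e^{-\lambda(a-y)}$. Since $e_+(y)=f(a)e^{\lambda(a-y)}$, we obtain from (3.1) that

$$\pi_x(y)\le\pi_x(a)\frac{f(y)}{e_+(y)}\le\frac1{x-2a}\,\frac{h(y)}{e_+(y)} .$$

The same bound holds for $\pi_{-x}$, with $e_-$ in place of $e_+$. Lemma 4 now gives

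$$r_2(x)+r_2(-x)\le\frac43\cdot\frac{1+4e^{1-a}}{x-2a}+2e^{1-a}\le\frac4{3x}+\frac{C\log x}{x^2}.\qquad\square$$

With three summands, the interval used in (3.1) is replaced by a triangle. This gains a power of $x$, up to a logarithm.

**LEMMA 6.** *There is an absolute constant $C$ such that $\int r_m\le C$ for all normalized $f\in\mathcal L$ and all $m\ge3$.*

PROOF. The Cauchy–Schwarz inequality gives, for $F$-almost every $y$,

$$g_m^2(x-y)\le g_{m+1}(x)\int\frac{g_{m-1}^2(x-z-y)}{g_m(x-z)}f(z)\,dz .$$

Integrating against $f(y)$ yields $r_{m+1}\le r_m*f$. It therefore suffices to treat $m=3$.

Let $|x|$ be large, $g_3(x)>0$ and $a=2\log|x|$. With $y_3=x-y_1-y_2$, put

$$\pi(y_1,y_2)=f(y_1)f(y_2)f(y_3)/g_3(x).$$

Then

$$r_3(x)=\iint g(y_1+y_2)\pi(y_1,y_2)\,dy_1\,dy_2 .$$

The log-concave density $\pi$ takes the same value at $(y_1,y_2)$, $(y_2,y_3)$ and $(y_3,y_1)$. For $|y_1|,|y_2|\le a$, the triangle with these vertices has area

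$$\tfrac12\big((y_1-y_2)^2+(y_3-y_1)(y_3-y_2)\big)\ge\tfrac12(|x|-3a)^2 .$$

Hence $\pi\le2/(|x|-3a)^2$ on $[-a,a]^2$, and this square contributes at most $4a/(|x|-3a)^2$ to $r_3(x)$. The complement contributes

$$\int\frac{g(z)f(x-z)}{g_3(x)}\int_{\max(|y|,|z-y|)>a}f(y)f(z-y)\,dy\,dz\le2e^{1-a}.$$

Thus $r_3(x)\le Cx^{-2}\log|x|$ for large $|x|$. Elsewhere use $r_3\le1$. □

## 4. Least favorable priors

For $\mathcal F=\mathcal L$ let $f_0$ be the Laplace density $e^{-|x|}/2$. For $\mathcal F=\mathcal M$ let $f_0$ be the standard exponential density. Put $g_0=f_0*f_0$, $q_0=f_0^2*f_0$ and $\sigma^2=q_0-g_0^2$. In the Laplace case,

$$g_0(x)=\tfrac14(1+|x|)e^{-|x|},\qquad q_0(x)=\tfrac1{12}\big(2e^{-|x|}-e^{-2|x|}\big).$$

In the exponential case, $g_0(x)=xe^{-x}$ and $q_0(x)=e^{-x}-e^{-2x}$ for $x>0$.

Let $|x|\ge1$ and $f_0(x)>0$. Then $\sigma^2(x)$ is positive, being the variance under $f_0$ of the non-constant variable $f_0(x-X_1)$. Also $\sigma^2/q_0\to1$ as $|x|\to\infty$. By continuity, for all such $x$,

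$$ce^{-|x|}\le\sigma^2(x)\le q_0(x)\le Ce^{-|x|},\qquad g_0(x)\ge ce^{-|x|}. \tag{4.1}$$

Put

$$\varepsilon=n^{-1/20},\qquad L=\log(1/\varepsilon),\qquad I_n=\{x:1\le|x|\le L,\ f_0(x)>0\}.$$

The explicit formulas give

$$\Lambda_n:=\int_{I_n}\frac{\sigma^2}{g_0}=c_{\mathcal F}\log L+O(1)=c_{\mathcal F}\log\log n+O(1). \tag{4.2}$$

Since $\log f_0$ is piecewise linear on the support, small local perturbations of $f_0$ destroy log-concavity. We therefore add a little curvature first. We then bound the distribution of the error at each point by shifting the prior. That step uses the method of Ziv and Zakai (1969), in the form given by Chazan, Zakai and Ziv (1975).

**LEMMA 7.** *For large $n$ there is a prior concentrated on densities $f\in\mathcal F$ with $|f-f_0|\le C\varepsilon f_0$ that has the following property. For every estimator $T$ and every $x\in I_n$, the variable*

$$\xi=\xi(x)=\min\Big\{L,\ \frac{\sqrt n\,|T(x)-g(x)|}{2\sigma(x)}\Big\}$$

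*satisfies, under the joint law of $f$ and the sample,*

$$E[\xi]\ge\sqrt{2/\pi}-C\varepsilon L,\qquad E[\xi^2]\ge1-C\varepsilon L^2 .$$

PROOF. Let $B$ be the cubic B-spline with integer knots and support $[-2,2]$. It is non-negative and twice continuously differentiable, and its integer translates sum to one. For the integers $j$ with $|j|\varepsilon\le2L+2\varepsilon$, put $u_j(y)=B(y/\varepsilon-j)$. Then $\sum_ju_j\le1$, with equality on $[-2L,2L]$.

Let $\theta$ be uniformly distributed on the cube $\Theta=\{\theta:\max_j|\theta_j|\le\varepsilon^6\}$. Let $f_\theta$ be the density proportional to

$$f_0(y)\exp\Big(-\varepsilon e^{-|y|}+\sum_j\theta_ju_j(y)\Big),$$

and put $g_\theta=f_\theta*f_\theta$. (The symbols $f_0$ and $g_0$ keep their earlier meaning.) Uniformly in $\theta$ and in the argument,

$$f_\theta=f_0(1+O(\varepsilon)),\qquad g_\theta=g_0(1+O(\varepsilon)).$$

We check that $f_\theta\in\mathcal F$. The distributional second derivative of $|y|+\varepsilon e^{-|y|}$ is the sum of a positive mass at zero and the function $\varepsilon e^{-|y|}$. On the supports of the $u_j$ this function is at least $\varepsilon^3/e$, while $|\sum_j\theta_ju_j''|\le C\varepsilon^4$. So $f_\theta$ is log-concave. In the exponential case, $(\log f_\theta)'=-1+O(\varepsilon)$ on $(0,\infty)$, so $f_\theta$ is also monotone on its support.

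Now fix $x\in I_n$. Let $v$ be the vector with entries $v_j=f_0(x-j\varepsilon)$, and put $u=\sum_jv_ju_j$. Then $0\le u\le1$ and $\sum_jv_j\le C/\varepsilon$. If $|y|\le2L$ and $|y-x|>2\varepsilon$, we have

$$u(y)=f_0(x-y)(1+O(\varepsilon)).$$

The remaining $y$ have $f_0$-probability at most $C\varepsilon e^{-|x|}+\varepsilon^2\le C\varepsilon e^{-|x|}$. By (4.1), the expectations $E_\theta[u^2(X_1)]$ and $E_\theta[u(X_1)f_\theta(x-X_1)]$ therefore both equal $q_0(x)(1+O(\varepsilon))$, and $E_\theta[u(X_1)]=g_0(x)(1+O(\varepsilon))$.

Write $\sigma=\sigma(x)$, and let $\partial_v$ be the derivative with respect to $\theta$ in direction $v$. Since $\partial_vf_\theta=(u-E_\theta[u(X_1)])f_\theta$ and $g_0^2(x)\le q_0(x)\le C\sigma^2$, we obtain, uniformly on $\Theta$,

$$\partial_vE_\theta[u(X_1)]=\operatorname{Var}_\theta u(X_1)=\sigma^2(1+O(\varepsilon)), \tag{4.3}$$

$$\partial_vg_\theta(x)=2\operatorname{Cov}_\theta\big(u(X_1),f_\theta(x-X_1)\big)=2\sigma^2(1+O(\varepsilon)). \tag{4.4}$$

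Let $0<t\le L$, and put

$$\delta=\frac{2t\sigma}{\sqrt n},\qquad h=(1+C_1\varepsilon)\frac{2t}{\sqrt n\,\sigma},\qquad\theta'=\theta+hv .$$

If the constant $C_1$ is large enough, (4.4) gives $g_{\theta'}(x)-g_\theta(x)\ge2\delta$ whenever $\theta,\theta'\in\Theta$. Since $\sigma^2\ge c\varepsilon$ and $n=\varepsilon^{-20}$, we have $h\le CL\varepsilon^{9.5}$. The prior probability that $\theta'\notin\Theta$ is thus at most

$$\sum_j\frac{hv_j}{2\varepsilon^6}\le CL\varepsilon^{2.5}\le C\varepsilon . \tag{4.5}$$

Let $\theta,\theta'\in\Theta$. The events $\{T(x)\ge g_\theta(x)+\delta\}$ and $\{T(x)\le g_{\theta'}(x)-\delta\}$ cover the sample space. The likelihood ratio of $\theta'$ to $\theta$ is an increasing function of $W=\sum_{i=1}^nu(X_i)$. By the Neyman–Pearson lemma, there is a number $w$ such that

$$P_\theta\big(T(x)-g_\theta(x)\ge\delta\big)+P_{\theta'}\big(T(x)-g_{\theta'}(x)\le-\delta\big)\ge P_\theta(W>w)+P_{\theta'}(W\le w). \tag{4.6}$$

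By (4.3), $W$ has standard deviation $\sqrt n\,\sigma(1+O(\varepsilon))$ under both parameters, and its two means differ by $2t\sqrt n\,\sigma(1+O(\varepsilon))$. Since $0\le u\le1$, the Berry–Esseen theorem approximates its distribution function by a normal one with error at most $C/(\sqrt n\,\sigma)\le C\varepsilon$. With $Z$ standard normal, the right-hand side of (4.6) is therefore at least

$$\inf_z\big\{P(Z>z)+P(Z\le z-2t(1+C\varepsilon))\big\}-C\varepsilon\ \ge\ P(|Z|\ge t)-C\varepsilon .$$

Integrate (4.6) with respect to the prior over $\{\theta\in\Theta:\theta'\in\Theta\}$. In the second term on the left, substitute $\theta'$ for $\theta$; this translation preserves Lebesgue measure. With (4.5), we obtain under the joint law

$$P(\xi\ge t)=P\big(|T(x)-g(x)|\ge\delta\big)\ge P(|Z|\ge t)-C\varepsilon,\qquad0<t\le L .$$

Finally, integrate this against $dt$ and against $2t\,dt$ over $(0,L]$. The corresponding integrals of $P(|Z|\ge t)$ over $(L,\infty)$ are $O(\varepsilon)$, and the two assertions follow. □

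## References

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80**, 580–598.

Chazan, D., Zakai, M. and Ziv, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **21**, 90–93.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer, Heidelberg.

Frees, E. W. (1994). Estimating densities of functions of observations. *J. Amer. Statist. Assoc.* **89**, 517–525.

Giné, E. and Mason, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *Ann. Statist.* **35**, 1105–1145.

Johnson, O. (2020). Maximal correlation and the rate of Fisher information convergence in the central limit theorem. *IEEE Trans. Inform. Theory* **66**, 4992–5002. arXiv:1905.11913.

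Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779. arXiv:1404.2298.

Saavedra, A. and Cao, R. (2000). On the estimation of the marginal density of a moving average process. *Canad. J. Statist.* **28**, 799–815.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Statist. Surv.* **8**, 45–114.

Schick, A. and Wefelmeyer, W. (2004). Root n consistent density estimators for sums of independent random variables. *J. Nonparametr. Statist.* **16**, 925–935.

Schick, A. and Wefelmeyer, W. (2007). Root-n consistent density estimators of convolutions in weighted $L_1$-norms. *J. Statist. Plann. Inference* **137**, 1765–1774.

Schick, A. and Wefelmeyer, W. (2009). Non-standard behavior of density estimators for sums of squared observations. *Statist. Decisions* **27**, 55–73.

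Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **15**, 386–391.
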